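# Certified convergence diagnosis in MCMC via atoms and renewal sets when the renewal rate is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romaniuk (2008) bounds the burn-in of a Markov chain with an atom or a renewal set under three known geometric estimates. One of them is a convergence rate for the return probabilities. We replace that estimate by one pilot run with observable regenerations. Given a single bound on the tail of the return time, permutations of the observed tours yield a non-asymptotic upper confidence band for the total variation distance, valid at all times simultaneously. Reversibility is not required. Under Romaniuk's two tail conditions, the band gives an explicit geometric bound.

Let $\mu$ be the mean tour length and let $t$ bound both the mixing time and the tail scale. At fixed accuracy and confidence, a run of expected length $Kt$ with $K\ge C\log(e\mu)$ certifies a burn-in of order

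$$t\left(1+\frac{\log(e\mu)}{\log\big(e+K/\log(e\mu)\big)}\right).$$

In the worst case, no method based on the trajectory improves this order.

**Keywords:** convergence diagnosis, MCMC, atom, renewal set, confidence band, minimax bound.

## 1. Introduction

An MCMC algorithm approximates a distribution $\pi$ by running a Markov chain with kernel $P$. Its user has to choose a number of steps $n_{\rm stat}$ such that

$$\|P^{n_{\rm stat}}(x,\cdot)-\pi\|\le\varepsilon_1. \tag{1}$$

Suppose that the chain regenerates in an atom or a renewal set. Let $T$ be the length of a tour between regenerations and $\mu=ET$. Let $u_n$ be the probability of regenerating $n$ steps after a regeneration, and $\zeta$ the time of the first visit to the set that produces a regeneration. Romaniuk (2008, Lemmas 5 and 8) computes $n_{\rm stat}$ from known constants $M_i>0$ and $r_i>1$ in

$$|u_n-1/\mu|\le M_1r_1^{-n}, \tag{H1}$$

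$$\Pr(T\ge n)\le M_2r_2^{-n}, \tag{H2}$$

$$\Pr\nolimits_x(\zeta=n)\le M_3r_3^{-n}. \tag{H3}$$

Conditions (H2) and (H3) follow from a drift inequality. Condition (H1) is itself a quantitative convergence theorem. In the examples of that paper its constants are fitted to simulations, without an error guarantee.

Earlier work offers two ways around this difficulty. The first derives (H1) from (H2) and a lower bound on $\Pr(T=1)$ (see Meyn and Tweedie, 1994; Baxendale, 2005; Bednorz, 2013). Such bounds must cover nearly periodic chains, so their time scale can be the cube of the tour length. This loss disappears for reversible chains with nonnegative spectrum (Baxendale, 2005; Jerison, 2019), but not in general.

The second way uses simulation. Hsu et al. (2019), Wolfer and Kontorovich (2019) and Wolfer and Alquier (2024) estimate mixing on finite or countable spaces, with run lengths that depend on the size or complexity of the space. Biswas, Jacob and Vanetti (2019) use coupled chains. Closest to our setting are Chen and Botev (2018), who estimate a total variation bound from regenerations, and Jerison (2026). The latter uses (H2) and observed tours to build a confidence band for a stationary distribution function, and notes that (H2) alone does not bound the convergence rate.

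We show that (H2) and one pilot run do bound it, with any prescribed confidence. There are four results.

- One tail bound, weaker than (H2), gives a confidence band for the distance to stationarity (Theorem 1).
- For a sufficiently long run, the delay of this band has the order displayed in the abstract, up to an additive error in the distance (Theorem 2). The method needs neither $t$ nor $\mu$.
- Under (H2) and (H3), the same run solves (1) for every $\varepsilon_1$. This removes (H1) from Romaniuk's result (Theorem 3).
- At fixed accuracy, the delay is optimal in the worst case, even among methods that know $\pi$ and see the whole trajectory (Theorem 4).

Section 2 collects the tools. Section 3 defines and analyses the method. Section 4 compares it with a priori bounds and proves the lower bound. Section 5 discusses its limits.

Several ingredients come from elsewhere. Averaging over permutations was used for the renewal function by Frees (1986) and for regenerative simulation by Calvin and Nakayama (1998). The grouping argument in Theorem 1 is that of Hoeffding (1963). Second moment and counting arguments like ours, with the same logarithmic ratio, occur for random Cayley graphs (see Dou and Hildebrand, 1996; Hermon and Olesker-Taylor, 2021). The acyclic graph in Theorem 4 is a device from hashing (see, e.g., Czech, Havas and Majewski, 1992).

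## 2. Basic definitions and theorems

Let $(X_i)$ be a Harris recurrent chain on a standard Borel space, with stationary distribution $\pi$. The distance $\|\cdot\|$ is the supremum over measurable sets, that is, half the $\ell^1$ distance.

**Definition 1.** A set $\mathcal A$ with $\pi(\mathcal A)>0$ is a *renewal set* if $P(x,\cdot)\ge\epsilon\nu(\cdot)$ for all $x\in\mathcal A$, for some probability measure $\nu$ and some $0<\epsilon\le1$. It is an *atom* if $\epsilon=1$.

We use the splitting of Athreya and Ney (1978) and Nummelin (1978). Each visit $X_i\in\mathcal A$ is a *success* with probability $\epsilon$. After a success, $X_{i+1}\sim\nu$ independently of the past, and $i+1$ is a *regeneration time*. We assume these times are observed (see Mykland, Tierney and Yu, 1995). Let $\zeta$ be the time of the first success at an index $i\ge1$.

If $X_0\sim\nu$, the regeneration times $0=S_0<S_1<\cdots$ have iid increments $T_1,T_2,\dots$, distributed as $T$. Put

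$$F(a)=\Pr(T>a),\qquad p=1/\mu,\qquad w(a)=pF(a),\qquad u_n=\sum_{i\ge0}\Pr(S_i=n),$$

where $a\ge0$ and $n\in\mathbb Z$. Let $\pi_a$ be the law of $X_a$ given $T_1>a$. Then

$$p=\epsilon\pi(\mathcal A),\qquad \pi=\sum_aw(a)\pi_a \tag{2}$$

(see Meyn and Tweedie, 1993, Chapter 10). Lemmas 6–8 of Romaniuk (2008) print $\pi(\mathcal A)/\epsilon$ in place of $p$. We have stated (H1) with the constant from (2).

**Definition 2.** The *age chain* is $Y_n=n-\max\{S_i:S_i\le n\}$.

It is a Markov chain on $\{a:F(a)>0\}$, and we denote its kernel by $Q$. Its stationary law is $w$ and its law at time $n$ is $q_n(a)=u_{n-a}F(a)$. Define

$$D_n=\|\nu P^n-\pi\|,\qquad d_n=\|q_n-w\|=\sum_aF(a)(p-u_{n-a})_+ ,$$

with $d_n=1$ for $n<0$. Both sequences are nonincreasing.

Our tail assumption is that we know an integer $L\ge1$ and a number $\theta$ such that

$$\sum_{a\ge L}w(a)\le\theta. \tag{T}$$

Since $p\le1$, (H2) implies (T) whenever $M_2r_2^{-L}/(r_2-1)\le\theta$.

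**Lemma 1.** *For all $x$ and $n\ge0$,*

$$D_n\le d_n,\qquad \|P^n(x,\cdot)-\pi\|\le E_xd_{n-1-\zeta}. \tag{3}$$

*Under (T), also $d_{n+L}\le D_n+\theta$.*

*Proof.* Decomposition at the last regeneration gives $\nu P^n=\sum_aq_n(a)\pi_a$. Comparison with (2) yields $D_n\le d_n$. Given $\zeta=j<n$, the law of $X_n$ is $\nu P^{n-1-j}$, which yields the second inequality.

For $a<L$, the event $\{Y_{n+L}=a\}$ depends only on the successes at times $n,\dots,n+L-1$. Let $g_a(x)$ be its probability given $X_n=x$. Then $q_{n+L}(a)=\nu P^n(g_a)$, $w(a)=\pi(g_a)$ and $\sum_{a<L}g_a\le1$. Hence $\sum_{a<L}(w(a)-q_{n+L}(a))_+\le D_n$. The terms with $a\ge L$ contribute at most $\theta$. ∎

The bounds (3) are classical. For an atom, $2E_xd_{n-1-\zeta}$ is exactly the sum over $y$ of the right side of formula (39) in Romaniuk (2008). There it is estimated by means of (H1)–(H3). Here we bound $d_n$ from data.

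We also need Bernstein's inequality for vectors, which follows from Pinelis (1994, Theorem 3.4).

**Lemma 2.** *Let $\xi_i$ be independent centred vectors in a Euclidean space, with $|\xi_i|\le c$ and $\sum_iE|\xi_i|^2\le v$. Then, for $r>0$,*

$$\Pr\Big(\Big|\sum_i\xi_i\Big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2v+2cr/3}\Big).$$

## 3. Proposal of a certified diagnosis method

### 3.1. Introducing permuted tours

The pilot run starts at a regeneration and consists of $m$ tours, so its expected length is $m\mu$. Fix $\delta\in(0,1)$ and an integer $h$ with $2\le h\le m$. Put $k=\lfloor m/h\rfloor$ and $\lambda=\log(4/\delta)$.

Let $\Pr^*$ refer to a uniform permutation $\sigma$ of $\{1,\dots,m\}$, with the data fixed. We estimate $q_n$ by

$$\hat q_n(a)=\sum_{i=0}^{k-1}\Pr\nolimits^*\big(T_{\sigma(1)}+\dots+T_{\sigma(i)}=n-a,\ T_{\sigma(i+1)}>a\big). \tag{4}$$

This is the probability that the first $k$ permuted tours extend beyond $n$ and have age $a$ at time $n$. It can be computed by counting subsets of given size and sum, in time polynomial in the run length.

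We estimate $w$ by

$$\hat w(a)=\frac{\#\{i:T_i>a\}}{V}\,\mathbb 1\{a<L\},\qquad V=\sum_{i=1}^m\min(T_i,L).$$

Finally, put $\Delta_n=\sum_a(\hat w(a)-\hat q_n(a))_+$ and define the band

$$B_n=\min_{0\le i\le n}\Delta_i+\theta+2\sqrt{\frac{L\lambda}{V}}+\sqrt{\frac{2\log(6h/\delta)}{h}}. \tag{5}$$

Below, $\mathcal T$ denotes the multiset $\{T_1,\dots,T_m\}$. Given $\mathcal T$, the observed sequence is a uniformly random arrangement of it.

An untruncated version of $\hat w$, and the normalization step in the next proof, also appear in Jerison (2026).

**Lemma 3.** *Under (T), with probability at least $1-\delta/2$,*

$$\|\hat w-w\|\le\theta+2\sqrt{L\lambda/V}.$$

*Proof.* Apply Lemma 2 to $\xi_i=(\mathbb 1\{T_i>a\}-F(a))_{a<L}$, with $c=\sqrt L$, $v=EV$ and $r=\sqrt{2v\lambda}+2\lambda\sqrt L/3$. By the Cauchy–Schwarz inequality, with probability at least $1-\delta/2$,

$$\Big|\sum_i\xi_i\Big|_1\le\sqrt{2Lv\lambda}+2L\lambda/3.$$

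Nonnegative vectors $y,y'$ with sums $V,v$ satisfy $|y/V-y'/v|_1\le2|y-y'|_1/\max(V,v)$. Put $z=L\lambda/V$. The distance between $\hat w$ and $w$ conditioned on $[0,L)$ is therefore at most $\min(1,\sqrt{2z}+2z/3)\le2\sqrt z$. The conditioning changes $w$ by at most $\theta$. ∎

### 3.2. Diagnosis of the initial chain

**Theorem 1.** *Assume (T). With probability at least $1-\delta$, we have $d_n\le B_n$ for all $n\ge0$. On this event, for all $x$ and all $n,s\ge0$,*

$$D_n\le B_n,\qquad\|P^{s+1+n}(x,\cdot)-\pi\|\le\Pr\nolimits_x(\zeta>s)+B_n.$$

*Proof.* Fix $n^*\ge0$. Let $f$ be the indicator of $\{a:w(a)>q_{n^*}(a)\}$, and put $f_n=Q^{n^*-n}f$ for $0\le n\le n^*$. Since $0\le f_n\le1$ and $w(f_n)=w(f)$,

$$\Delta_n+\|\hat w-w\|\ge w(f_n)-\hat q_n(f_n)\ge d_{n^*}-\Xi, \tag{6}$$

where $\Xi=\max_{n\le n^*}\big(\hat q_n(f_n)-q_{n^*}(f)\big)$.

Split the first $hk$ tours into $h$ groups of $k$, and extend each group by fresh independent tours. This gives independent age chains $Y^1,\dots,Y^h$. The process

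$$\mathcal M_n=\frac1h\sum_{g=1}^hf_n(Y_n^g)-q_{n^*}(f),\qquad 0\le n\le n^*,$$

is a martingale. By (4) and $f_n\ge0$, we have $\hat q_n(f_n)\le E[f_n(Y_n^g)\mid\mathcal T]$ for each $g$. Thus $\Xi\le E[\max_n\mathcal M_n\mid\mathcal T]$. For $\gamma>0$,

$$Ee^{\gamma\Xi}\le E\max_ne^{\gamma\mathcal M_n}\le e\cdot Ee^{\gamma\mathcal M_{n^*}}\le e\cdot e^{\gamma^2/(8h)}.$$

The first step is Jensen's inequality. The second is Doob's $L^c$ inequality for the submartingale $e^{\gamma\mathcal M_n/c}$, with $c\to\infty$. The third is Hoeffding's lemma. Consequently $\Pr(\Xi>r)\le e\cdot e^{-2hr^2}$. For $r=\sqrt{\log(6h/\delta)/(2h)}$, this is at most $\delta/(2h)$.

Fix $y\in\{1/h,2/h,\dots,1\}$. The set $\{n\ge0:d_n\ge y\}$ is an initial segment. Let $n^*$ increase through it. By (6), outside an event of probability at most $\delta/(2h)$,

$$\Delta_n+\|\hat w-w\|\ge y-r\quad\text{for every $n\ge0$ with $d_n\ge y$.}$$

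Take the union over the $h$ values of $y$, and note that $1/h\le r$. With probability at least $1-\delta/2$,

$$d_n\le\Delta_n+\|\hat w-w\|+2r\quad\text{for all }n\ge0.$$

Lemma 3 and the monotonicity of $d_n$ give $d_n\le B_n$. The remaining claims follow from (3). ∎

The band is consistent. Fix $n$ and $\delta$, and let $h\to\infty$, $m/h\to\infty$, $L/m\to0$ and $\theta\to0$. For $i\le n<k$, the estimate $\hat q_i(a)$ is a conditional expectation of an average of $h$ independent indicators with mean $q_i(a)$. So $\hat q_i\to q_i$ in probability. Lemma 3 and $V\ge m$ then give $B_n\to d_n$ in probability. In the limit we therefore recover the exact quantity that Romaniuk's estimates bound from above.

### 3.3. Probability constraints on the delay

We now show that a short run suffices. Let $t\ge1$ be an integer with

$$d_{t-1}\le1/4. \tag{7}$$

By Lemma 1, if $\theta\le1/8$ and $D_n\le1/8$, one may take $t=n+L+1$. Write

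$$K=\frac{m\mu}t,\qquad\Lambda=\log(e\mu),\qquad\Phi=1+\frac{\Lambda}{\log(e+K/\Lambda)}, \tag{8}$$

and let $u^{(i)}_z=\sum_{0\le j<i}\Pr(S_j=z)$.

**Lemma 4.** *Under (7), we have $tp\ge3/4$, and the following statements hold.*

*(a) For $n\ge0$ and $i\ge1$,*

$$\sum_aF(a)\big(p-u^{(i)}_{n-a}\big)_+\le d_n+\frac{4p(n+1+t)}{3(i+1)}.$$

*(b) The number of regeneration times in any interval of $2t$ integers has second moment at most $32t^2p^2$.*

*(c) Let $b=\lfloor16tp\rfloor$ and $Z=S_G$, where $G$ is uniform on $\{0,\dots,b-1\}$ and independent of the tours. Then $EZ\le8t$. The law of $Z$ is at least $\kappa/32$ for some probability $\kappa$ on $\{0,\dots,2t-1\}$ with $\max_z\kappa(z)\le3/t$.*

*Proof.* The law $q_{t-1}$ vanishes on $[t,\infty)$. Hence

$$t\ge E\min(T,t)=\mu\,w([0,t))\ge3\mu/4.$$

Let $\Gamma(y)=\#\{i\ge0:S_i<y\}$. Truncating the tours at $t$ can only increase $\Gamma(y)$, so Wald's identity gives

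$$E\Gamma(y)\le\tfrac43p(y+t). \tag{9}$$

(a) We have

$$\sum_aF(a)\big(u_{n-a}-u^{(i)}_{n-a}\big)=\Pr(S_i\le n)=\Pr(\Gamma(n+1)\ge i+1).$$

Apply Markov's inequality and (9).

(b) Restarting at the first regeneration in the interval bounds the mean count by $E\Gamma(2t)\le4tp$. Counting pairs and restarting at the earlier member bounds the second moment by $2(E\Gamma(2t))^2$.

(c) Clearly $EZ=\mu(b-1)/2\le8t$. For $t\le n<2t$, part (a) gives

$$\sum_aF(a)\min(u^{(b)}_{n-a},p)\ge1/2.$$

Summing over these $n$ yields $\sum_{0\le z<2t}\min(u^{(b)}_z,p)\ge tp/2$.

Now $\Pr(Z=z)\ge\min(u^{(b)}_z,p)/b$. On $[0,2t)$, this minorant has mass at least $tp/(2b)\ge1/32$. Its values are at most $p/b\le1/(14t)$, because $b\ge16tp-1\ge14tp$. Normalizing it gives $\kappa$. ∎

The next lemma is the main estimate. Its proof assembles exponentially many trajectories from a few blocks of tours.

**Lemma 5.** *Assume (7), and let $J\ge1$ be an integer with $K\ge10^6J\max(\mu^{1/J},h)$. Put $\Delta_n^\circ=\sum_{a<L}(w(a)-\hat q_n(a))_+$. For all $n\ge0$ and $s\ge1$,*

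$$E(\Delta^\circ_{n+s}-d_n)_+\le e^{-J/4}+\frac{512Jt}{s}+\frac{17}{\sqrt h}+\frac{3h(n+s+1+t)}{m\mu}+2\sqrt{\frac L{m\mu}}. \tag{10}$$

*Proof.* Put $n'=n+s$, $k'=\lfloor k/2\rfloor$ and $H=\lceil64e\mu^{1/J}\rceil\le175\mu^{1/J}$. Take $b$ from Lemma 4. Since $m=Ktp$, the hypothesis gives

$$64JHb\le m/4,\qquad64Jb\le k/2.$$

Also $hk'\le m/2$ and $k'+1\ge m/(2h)$.

*Step 1: an auxiliary estimator.* Divide the tours, according to their indices, into three parts.

The first part has $64J$ stages, each containing $H$ blocks of $b$ tours. For each block draw an independent $G$ as in Lemma 4(c), and call the sum of its first $G$ tours its *length*. A block of length $z$ is *marked* with probability $\kappa(z)/(32\Pr(Z=z))$, using independent randomness. Thus blocks are marked independently with probability $1/32$, and the length of a marked block has law $\kappa$.

A *path* $\omega$ selects one block at each stage. Let $Z_\omega$ be its total length. Call $\omega$ *good* if it has at least $J$ marked blocks and $Z_\omega\le s$. The number of its marks is binomial with mean $2J$, and $EZ_\omega\le512Jt$. By the Chernoff and Markov inequalities,

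$$\Pr(\omega\text{ is not good})\le e^{-J/4}+512Jt/s. \tag{11}$$

The second part consists of $h$ strings of $k'$ tours. Let $R_g$ be the set of partial sums of orders $0,\dots,k'-1$ of string $g$. Put $v_z=\Pr(z\in R_g)=u^{(k')}_z$ and $\varphi(z)=\min(1,p/v_z)$, with $\varphi(z)=1$ if $v_z=0$. Define

$$W_{\omega,g}(y)=\mathbb 1\{\omega\text{ good}\}\,\varphi(y-Z_\omega)\,\mathbb 1\{y-Z_\omega\in R_g\}.$$

Let $\tilde u_y$ be the average of $W_{\omega,g}(y)$ over all $\omega$ and $g$.

The third part contains the remaining tours, at least $m/4$ of them. Let $\tilde F(a)$ be the fraction of these that exceed $a$.

*Step 2: comparison with permutations.* We claim that

$$E[\tilde u_{n'-a}\tilde F(a)\mid\mathcal T]\le\hat q_{n'}(a). \tag{12}$$

Bound $W_{\omega,g}$ by its last factor, and condition also on all the variables $G$. Fix $\omega$, $g$ and a tour in the third part. The path uses some number $c\le64Jb$ of tours. For each $i<k'$, the corresponding event says that $c+i$ specified tours sum to $n'-a$ and another specified tour exceeds $a$. Its conditional probability is the term of index $c+i\le k-1$ in (4). Summing over $i$ and averaging proves (12).

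The function

$$q\mapsto\Big(\sum_{a<L}(w(a)-q(a))_+-d_n\Big)_+$$

is convex and nonincreasing in each coordinate. By (12) and Jensen's inequality, it suffices to prove (10) with $\hat q_{n'}(a)$ replaced by $\tilde u_{n'-a}\tilde F(a)$.

Given the block lengths and marks, the mean of $\tilde u_y$ is

$$\bar u_y=H^{-64J}\sum_\omega\mathbb 1\{\omega\text{ good}\}\min(v_{y-Z_\omega},p)\le p.$$

Using $(pF-\tilde u\tilde F)_+\le F(p-\tilde u)_++p|F-\tilde F|$, we bound $\sum_{a<L}(w(a)-\tilde u_{n'-a}\tilde F(a))_+$ by

$$\sum_aF(a)(p-\bar u_{n'-a})+\sum_aF(a)|\tilde u_{n'-a}-\bar u_{n'-a}|+p\sum_{a<L}|F(a)-\tilde F(a)|. \tag{13}$$

*Step 3: the first and third sums.* The first sum in (13) is an average over paths. A path that is not good contributes $1$. For a good path, $n\le n'-Z_\omega\le n'$, so by Lemma 4(a) it contributes at most

$$d_n+3h(n'+1+t)/(m\mu).$$

The first sum is therefore at most this quantity plus the fraction of paths that are not good. The mean of that fraction is bounded by (11).

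The third sum has mean at most $p\sum_{a<L}\sqrt{4F(a)/m}\le2\sqrt{L/(m\mu)}$.

*Step 4: the second sum.* Fix $y$ and let $U=H^{-64J}\sum_\omega W_{\omega,1}(y)$. Given the block lengths and marks, $\tilde u_y$ is an average of $h$ independent copies of $U$. Hence

$$E|\tilde u_y-\bar u_y|\le\sqrt{EU^2/h}.$$

Expand $EU^2$ as an average over pairs of paths. The fraction of pairs that agree at $J$ or more stages is at most

$$\binom{64J}{J}H^{-J}\le(64e/H)^J\le p.$$

Each such pair contributes at most $EW_{\omega,1}(y)\le p$.

Now let $\omega,\omega'$ agree at fewer than $J$ stages, and condition on all marks. The product $W_{\omega,1}W_{\omega',1}$ vanishes unless both paths have at least $J$ marks. In that case each has a marked block that is not on the other path. Choose the first such block on each path.

Condition further on $R_1$ and on the lengths of all other blocks. The two chosen lengths are independent with law $\kappa$. So the probability that both $y-Z_\omega$ and $y-Z_{\omega'}$ belong to $R_1$ is at most

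$$(3/t)^2\,\#(R_1\cap I)\,\#(R_1\cap I'),$$

where $I,I'$ are intervals of $2t$ integers that are independent of $R_1$. By Lemma 4(b) and the Cauchy–Schwarz inequality, this has mean at most $288p^2$.

Thus $EU^2\le289p^2$. Since $\sum_aF(a)=1/p$, the second sum in (13) has mean at most $17/\sqrt h$. ∎

**Theorem 2.** *For $\eta,\delta\in(0,1)$ there are $h$ and $C$, depending only on $\eta$ and $\delta$, with the following property. Assume (T) with $\theta\le1/2$, and assume (7). If $n\ge0$ and*

$$m\mu\ge C\max(t\Lambda,L,n),$$

*then, with probability at least $1-\delta$,*

$$B_{n+\lceil Ct\Phi\rceil}\le d_n+2\theta+\eta.$$

*Proof.* Put $\beta=\eta\delta/40$. Choose $h$ such that $17/\sqrt h\le\beta$ and the last term of (5) is at most $\eta/4$. Choose an integer $J_0$ with $e^{-J_0/4}\le\beta$. We take $C\ge2h$, so that $m=Ktp\ge h$ and $\rho=K/\Lambda\ge C\ge e$. Define

$$J=J_0+\lceil2\Lambda/\log\rho\rceil,\qquad s=\lceil512Jt/\beta\rceil.$$

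Then

$$\mu^{1/J}\le\sqrt\rho,\qquad K/J\ge\rho/(J_0+3),\qquad J\le(J_0+4)\Phi.$$

If $C$ is large enough in terms of $h$, $J_0$ and $\beta$, these inequalities show that Lemma 5 applies, that each of the five terms in (10) is at most $\beta$, and that $s\le Ct\Phi$. By Markov's inequality, $\Delta^\circ_{n+s}\le d_n+\eta/2$ except with probability $\delta/4$.

Next, $EV\ge m\mu/2$ and $\operatorname{Var}V\le L\,EV$. By Chebyshev's inequality, $V\ge m\mu/4$ except with probability $8/C$. Enlarge $C$ so that $8/C\le\delta/4$ and $8\sqrt{\lambda/C}\le\eta/4$.

Finally, $\Delta_{n+s}\le\Delta^\circ_{n+s}+\|\hat w-w\|$. Together with Lemma 3, this gives, with probability at least $1-\delta$,

$$B_{n+s}\le d_n+\eta/2+2\theta+4\sqrt{L\lambda/V}+\eta/4\le d_n+2\theta+\eta.$$

The sequence $B_n$ is nonincreasing, which completes the proof. ∎

By Lemma 1, applying the theorem at $n+L$ bounds the band by $D_n+3\theta+\eta$. So the comparison is with the true distance to stationarity. The factor $\Phi$ is of order $\Lambda$ when $K$ is of order $\Lambda$. It is bounded when $K\ge\Lambda\mu^c$ for a fixed $c>0$.

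### 3.4. Geometric bound

Under (H2), one value of the band controls all later times.

**Lemma 6.** *Assume (H2), $M_2r_2^{-L}/(r_2-1)\le\theta$ and $d_{n_0}+\theta\le1/4$. Then $d_n\le2^{1-n/(n_0+L+1)}$ for all $n$.*

*Proof.* For $s\ge1$,

$$q_{n_0+s}-w=\sum_c\big(q_{n_0}(c)-w(c)\big)\big(Q^s(c,\cdot)-w\big).$$

From age $c$, the next regeneration occurs after $a\ge1$ steps with probability $\Pr(T=c+a)/F(c)$. Conditioning on $a$ gives

$$d_{n_0+s}\le\sum_{a\ge1}\psi_ad_{s-a},\qquad\psi_a=\sum_{c\ge0}|u_{n_0-c}-p|\Pr(T=c+a). \tag{14}$$

Here $\sum_a\psi_a=2d_{n_0}$ and $\psi_a\le\Pr(T\ge a)\le M_2r_2^{-a}$.

Put $r=2^{1/(n_0+L+1)}$. Condition (H2) at $n=1$ gives $M_2\ge r_2$, so $r_2^L\ge1/\theta\ge4$. Thus $r\le\sqrt{r_2}$ and $r_2-r\ge(r_2-1)/2$. Splitting the sum at $L$, we obtain

$$\sum_a\psi_ar^a\le r^{L+1}\Big(2d_{n_0}+\frac{M_2r_2^{-L}}{r_2-r}\Big)\le\frac{r^{L+1}}2=r^{-n_0}.$$

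The inequality $d_n\le r^{n_0-n}$ is trivial for $n\le n_0$. By (14) and the last display, it follows for all $n$ by induction. ∎

We can now state the replacement for Lemmas 5 and 8 of Romaniuk (2008).

**Theorem 3.** *Assume (H2). Put $\theta=1/32$ and*

$$L=\left\lceil\frac{\log(32M_2/(r_2-1))}{\log r_2}\right\rceil.$$

*Take $h$ from Theorem 2 with $\eta=1/16$, let $m\ge h$, and define*

$$\hat\tau=L+1+\inf\{n:B_n\le7/32\},\qquad\inf\emptyset=\infty.$$

*(a) With probability at least $1-\delta$, for all $x$ and all $n,s\ge0$,*

$$\|P^{s+1+n}(x,\cdot)-\pi\|\le\Pr\nolimits_x(\zeta>s)+2^{1-n/\hat\tau}.$$

*On this event, if $\hat\tau<\infty$ and $x$ satisfies (H3), then (1) holds for every $\varepsilon_1\in(0,1)$ with*

$$n_{\rm stat}=1+\left\lceil\frac{\log\big(2M_3/((r_3-1)\varepsilon_1)\big)}{\log r_3}\right\rceil+\left\lceil\hat\tau\log_2\frac4{\varepsilon_1}\right\rceil.$$

*(b) Suppose the chain is aperiodic, and put $t=L+1+\min\{n:D_n\le1/16\}$. There is $C$, depending only on $\delta$, such that $m\mu\ge Ct\Lambda$ implies $\Pr(\hat\tau\le Ct\Phi)\ge1-\delta$.*

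*Proof.* (a) The bound is trivial if $\hat\tau=\infty$. Otherwise, on the event of Theorem 1, apply Lemma 6 with $n_0=\hat\tau-L-1$, and then (3). Under (H3), $\Pr_x(\zeta>s)\le M_3r_3^{-s}/(r_3-1)$. The stated $n_{\rm stat}$ makes both terms at most $\varepsilon_1/2$.

(b) Lemma 1 gives $d_{t-1}\le3/32$. Theorem 2 with $n=t-1$ gives $B_{t-1+\lceil Ct\Phi\rceil}\le7/32$ with probability at least $1-\delta$. Then $\hat\tau\le(C+2)t\Phi$, and we rename the constant. ∎

## 4. Examples of application

### 4.1. Comparison with a priori bounds

Both examples use the following standard coupling estimate.

**Lemma 7.** *Suppose that $T\le3N/2$, and that $\Pr(T=z)\ge\alpha/N>0$ for $N$ consecutive integers $z$. Then $d_{n-1}\le11N/(\alpha n)$ for $n\ge1$.*

*Proof.* Couple $(S_i)$ with a stationary renewal process, whose first nonnegative epoch is at most $3N/2$. We proceed in rounds, keeping one current epoch for each process.

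While the two epochs differ by more than $3N/4$, advance the smaller one. This ends with a difference of at most $3N/4$, and increases their maximum by at most $3N/4$.

Next, write the law of $T$ as a mixture in which the uniform law on the $N$ given integers has weight $\alpha$. Advance both processes using the same component. Use identical steps until the uniform component is chosen, and then couple the two new epochs maximally. They coincide with probability at least $1/4$. This ends the round.

The expected number of rounds is at most $4$. So the common epoch has mean at most

$$\frac{3N}2+4\Big(\frac{3N}4+\frac{3N}{2\alpha}\Big)\le\frac{11N}\alpha.$$

From that epoch on, use identical steps. The ages then agree, and Markov's inequality finishes the proof. ∎

Consider the chain on $\{0,\dots,N-1\}$ that jumps from the atom $0$ to $T-1$ and otherwise moves down by one. Take the two tour laws

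$$\tfrac12\delta_1+\tfrac12\delta_N\qquad\text{and}\qquad\tfrac12\delta_1+\tfrac12\,\mathrm{Unif}\{1,\dots,N\}.$$

Both satisfy $\Pr(T=1)\ge1/2$, and both satisfy (H2) with $M_2=e$ and $r_2=e^{1/N}$. The first has convergence rate $1-\Theta(N^{-3})$ (Baxendale, 2005, Section 3.1; Jerison, 2019, Section 1.6). Hence no geometric bound that uses only these constants has a time scale of smaller order than $N^3$.

For the second law, Lemma 7 allows $t=88N$ and gives $d_{352N}\le1/16$. Also $\mu=(N+3)/4$, and the $L$ of Theorem 3 is $O(N\log N)$. For fixed $\delta$, Theorem 2 with $n=352N$ shows that $O(\log N)$ tours give $\hat\tau=O(N\log N)$ with probability at least $1-\delta$.

### 4.2. Worst case for every diagnosis method

**Theorem 4.** *Let $N\ge9$ be odd, and let $t\ge400N$ and $m\ge1$ be integers. Define $K,\Lambda,\Phi$ by (8) with $\mu=N$. There is a finite family of irreducible aperiodic chains on a common finite space, all with uniform $\pi$, a common atom of probability $1/N$ and $T\le3N/2$, for which the following holds.*

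*Let $\hat n\in\{0,1,\dots,\infty\}$ be any possibly randomized function of the whole trajectory of $m$ tours, and put $D_\infty=0$. Suppose $\Pr(D_{\hat n}\le1/2)\ge3/4$ for every chain in the family. Then some chain in the family satisfies (7) and*

$$\Pr\big(\hat n>t\Phi/40000\big)>1/2.$$

*Proof.* *Step 1: tour laws.* Put $\alpha=44N/t<1/8$ and $R=\lceil176K\rceil+2$, so that $m\alpha/R\le1/4$. Identify $\mathbb Z_N$ with the integers in $(-N/2,N/2)$. A tour has length $N$ with probability $1-\alpha$. Otherwise it is *special* and has length $N+\xi$.

In the *fast* law, $\xi$ is uniform on $\mathbb Z_N$. This law is aperiodic, and it satisfies (7) by Lemma 7.

The *slow* laws are indexed by $(g,g')\in\mathbb Z_N^R\times\mathbb Z_N^R$. In them,

$$\xi=\pm(g_I+g'_{I'})\pmod N,$$

where the sign and the indices $I,I'\in\{1,\dots,R\}$ are independent and uniform. All these laws have mean $N$.

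*Step 2: chains.* All probabilities above are rational. Take a state space whose size $M$ makes $Mw(a)$ an integer for every $a$ and every one of these laws. Fix a subset $\mathcal A=\mathcal C_0$ of size $M/N$. For a given law, partition its complement into classes $\mathcal C_a$, $a\ge1$, of sizes $Mw(a)$.

From $\mathcal C_a$ with $a\ge1$, move to a uniform point of $\mathcal C_{a-1}$. From $\mathcal A$, draw $T$ and move to a uniform point of $\mathcal C_{T-1}$. This chain is irreducible and has the given tour law. Its stationary law is uniform, because $w(a)=w(a+1)+w(0)\Pr(T=a+1)$. The family consists of all aperiodic chains obtained in this way.

*Step 3: the trajectories are close in law.* Choose $(g,g')$ uniformly. The pairs $(I,I')$ of the special tours are the edges of a bipartite multigraph. If this graph has no cycle, removing leaves one at a time shows that the sums $g_I+g'_{I'}$ along its edges are independent and uniform. The tour lengths then behave exactly as under the fast law.

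A given sequence of $2l$ distinct tours forms a cycle, in a specified alternating pattern, with probability at most $(\alpha/R)^{2l}$. Double edges are the case $l=1$. So the probability of a cycle is at most

$$\sum_{l\ge1}(m\alpha/R)^{2l}\le1/15.$$

Choose the partition uniformly as well. Take $M$ so large that, for every law and all tour lengths, a state outside $\mathcal A$ is repeated with probability at most $1/200$. Condition on the lengths and on there being no repetition. By symmetry, the states outside $\mathcal A$ form a uniform sequence of distinct points, and the states in $\mathcal A$ are independent and uniform. This conditional law does not depend on the tour law.

The averaged trajectory laws in the fast and slow cases are therefore within $1/15+1/100$ in total variation.

If a slow law is periodic, some prime $\ell\mid N$ divides all the sums $g_i+g'_{i'}$. By considering a spanning tree, this has probability at most

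$$\sum_{\ell\ge3}\ell^{-(2R-1)}\le\sum_{\ell\ge3}\ell^{-5}<1/100.$$

*Step 4: the slow chains are far from stationarity.* Let $j\ge0$ be the largest integer with $\binom{2j+4R}{2j}\le N/8$. Put

$$n_0=\frac{(j+1)N}{16\alpha}=\frac{(j+1)t}{704}.$$

Let $\Sigma\subset\mathbb Z_N$ consist of the sums of at most $2j$ terms from the $4R$ elements $\pm g_i,\pm g'_i$, with repetition allowed. Then $|\Sigma|\le N/8$.

Fix $n\le n_0$. Since $T>N/2$, the first regeneration after time $n$ is reached within $\lfloor2n/N\rfloor+1$ tours. The expected number of special tours among these is at most $(j+1)/8+\alpha<(j+1)/4$. With probability greater than $3/4$ there are at most $j$ of them, and then that regeneration time lies in $\Sigma$ modulo $N$.

On this event $X_n$ lies in the union of the classes $\mathcal C_a$ with $n+a+1\in\Sigma$ modulo $N$. Each residue corresponds to at most two nonempty classes, each of probability at most $1/N$. So the union has stationary probability at most $1/4$, and $D_n>1/2$.

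Consequently $\Pr(\hat n>n_0)\ge3/4$ for every aperiodic slow chain. By Step 3, some fast chain has

$$\Pr(\hat n>n_0)\ge\frac34-\frac1{100}-\frac1{15}-\frac1{100}>\frac12.$$

*Step 5: the size of $n_0$.* Put $y=2(j+1)\ge2$ and $x=\Lambda/y$. By the maximality of $j$,

$$\Lambda-2y\le\log(N/8)<\log\binom{y+4R}{y}\le y\big(1+\log(1+4R/y)\big).$$

Thus $x\le3+\log(1+4R/y)$. If $x\ge1$, then $1+4R/y\le704x(e+K/\Lambda)$. Using $\log x\le x/2$, we get

$$x\le6+2\log704+2\log(e+K/\Lambda)\le22\log(e+K/\Lambda).$$

The last bound also holds if $x<1$. Hence $\Phi\le1+22y\le46(j+1)$, and $n_0\ge t\Phi/40000$. ∎

Throughout this family, (T) holds with $L=2N$ and $\theta=0$. Take $\eta=\delta=1/4$ and $\hat n=\inf\{n:B_n\le1/2\}$. By Theorem 1, this rule meets the requirement of Theorem 4. By Theorem 2, if $K\ge C\Lambda$, it is $O(t\Phi)$ with probability at least $3/4$ on every chain of the family that satisfies (7). So the two bounds match up to constants.

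The condition on the run length also has the right order. If $K\le\Lambda/10^5$, then $t\Phi/40000>m\mu$. In the worst case, such a run cannot certify a burn-in shorter than its own expected length.

## 5. Concluding remarks

The renewal rate (H1) need not be known. Under a tail bound, one pilot run replaces it with a finite-sample guarantee, for atoms and renewal sets alike.

Some prior information about long tours is unavoidable (see Asmussen, Glynn and Thorisson, 1992). A sufficiently rare and long tour is invisible in a given run, yet it can carry almost all the stationary mass.

The results have the following limits.

- The certificate concerns the kernel. It applies to a subsequent independent run, not to the pilot trajectory stopped at $n_{\rm stat}$.
- Optimality is proved in the worst case over chains that need not be reversible, at fixed accuracy and confidence. For $K<C\Lambda$ we give no upper bound on the delay.
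- When good constants in (H1) are actually known, they may give a better geometric rate than Theorem 3.
- The constants in Lemma 5, and hence the $h$ and $C$ of Theorem 2, are large and have not been optimized. The band (5) is valid for every $2\le h\le m$.

## References

Asmussen, S., Glynn, P.W. and Thorisson, H. (1992) Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2**.

Athreya, K.B. and Ney, P. (1978) A new approach to the limit theory of recurrent Markov chains. *Trans. Amer. Math. Soc.* **245**.

Baxendale, P.H. (2005) Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**.

Bednorz, W. (2013) The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481.

Biswas, N., Jacob, P.E. and Vanetti, P. (2019) Estimating convergence of Markov chains with L-lag couplings. *NeurIPS* **32**.

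Calvin, J.M. and Nakayama, M.K. (1998) Using permutations in regenerative simulations to reduce variance. *ACM Trans. Model. Comput. Simul.* **8**.

Chen, Y.-L. and Botev, Z.I. (2018) MCMC convergence diagnostics via regeneration with application to the Bayesian lasso. *Proc. Winter Simulation Conference*.

Czech, Z.J., Havas, G. and Majewski, B.S. (1992) An optimal algorithm for generating minimal perfect hash functions. *Inform. Process. Lett.* **43**.

Dou, C. and Hildebrand, M. (1996) Enumeration and random random walks on finite groups. *Ann. Probab.* **24**.

Frees, E.W. (1986) Nonparametric renewal function estimation. *Ann. Statist.* **14**.

Hermon, J. and Olesker-Taylor, S. (2021) Cutoff for almost all random walks on Abelian groups. arXiv:2102.02809.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019) Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* **29**.

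Jerison, D.C. (2019) Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

Jerison, D.C. (2026) A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.

Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. Springer.

Meyn, S.P. and Tweedie, R.L. (1994) Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.* **4**.

Mykland, P., Tierney, L. and Yu, B. (1995) Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* **90**.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**.

Romaniuk, M. (2008) Convergence diagnosis to stationary distribution in MCMC methods via atoms and renewal sets. *Control and Cybernetics* **37**.

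Wolfer, G. and Alquier, P. (2024) Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.

Wolfer, G. and Kontorovich, A. (2019) Estimating the mixing time of ergodic Markov chains. arXiv:1902.01224.
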